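# HOW LONG TO BALANCE: SHARP PROTOTYPE ERROR IN TEST-TIME ADAPTATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Test-time adaptation with a frozen classifier often estimates class prototypes from Sinkhorn-balanced pseudo-labels. The existing guarantee for the prototypes of EXACT multiplies the sampling error $\sqrt{C/N}$ by the ratio of score range to margin, and it requires uniform classes. We determine the worst-case error of the same estimator, up to absolute constants, for every number of Sinkhorn iterations. Our upper bound allows unbounded scores, nonuniform classes and unknown class biases in the scores. For uniform classes and a fixed number of iterations, its sampling term is $\sqrt{C/N}+O(C/N)$, with the leading constant of labeled averaging. A matching lower bound shows that balancing to convergence can be worse by a factor of order $C$, even when the classifier is always correct. A label-free stopping rule removes this loss and adapts to the unknown bias.

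## 1 INTRODUCTION

A frozen classifier can be adapted to a shifted distribution by estimating the mean feature of each target class. Since labels are missing, these means must be formed from pseudo-labels. EXACT (Anonymous, 2027) obtains them by applying Sinkhorn normalization to two score matrices and multiplying the results. For $N$ samples from $C$ equally likely classes, its main guarantee (Proposition 2 there) bounds the expected class-averaged prototype error by a constant times

$$
\Big(1+\frac R\gamma\Big)\sqrt{\frac CN}+\frac{\mathcal L+\tau\log C+R\,\mathbb E\varepsilon^{\rm SK}}{\gamma}, \tag{1}
$$

summed over the two matrices. Here $R$ bounds the score range, $\mathcal L$ is the hinge loss at margin $\gamma$, $\tau$ is the temperature, and $\varepsilon^{\rm SK}$ is the residual error of the column marginal.

In Eq. (1), further iterations can only help. Yet the observed class counts are random, so exact balance forces some wrong assignments. We therefore ask: *how does prototype error depend on the sample size and the amount of balancing together?*

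The answer is a trade-off. Early iterations correct class biases in the scores. Later iterations fit the noise in the class counts and can amplify it. We make three contributions:

- We prove an error bound for every iteration count $T$. It has no marginal residual and needs no bound on the score range. It replaces $(R/\gamma)\sqrt{C/N}$ by the minimum of that quantity, $(C-1)\sqrt{C/N}$ and $(T\tau/\gamma)\,C/N$ (Theorem 1).
- We prove a lower bound that matches jointly in the sample size, class count, iteration count, range, loss and bias (Theorem 2).
- We give a stopping rule that uses only $C$, $N$ and the current column sums. It is minimax optimal for unbiased scores, and it competes with the best fixed $T$ for biased scores when $\log N\le C$ (Theorem 3).

## 2 RELATED WORK

**Balanced Pseudo-Labels.** Sinkhorn balancing is used in self-supervised learning (Caron et al., 2020) and in online adaptation (Amar & Lindenbaum, 2026). For unregularized transport, OTTER (Shin et al., 2024) proves invariance to label shift and a perturbation bound with an instance-dependent Hoffman constant. Yalabadi et al. (2026) document the harm caused by a mismatched marginal. The closest result is Eq. (1). We reuse two steps of its proof: a mass-moving comparison and an inequality for product weights.

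**Statistical Theory of Entropic Transport.** Pooladian et al. (2023) and Gonzalez & Mena (2026) give sampling rates for semi-discrete transport maps and potentials. Deligiannidis et al. (2021) prove stability uniformly over the iterations, with constants exponential in the ratio of cost to temperature. These results compare one transport solution with another. Our reference is the true labeling.

**Sinkhorn Convergence and Early Stopping.** The entropy estimates in Appendix A.1 adapt arguments of Dvurechensky et al. (2018), Léger (2021) and Ghosal & Nutz (2022). The comparison with a second trajectory is due to Wang (2026, Lemma 3.3). These works control optimization error. We must also control misassigned mass, which can grow while the optimization error falls. Regularization by early stopping is well known for gradient methods (see Paik et al., 2026), and our stopping rule is a form of the discrepancy principle (Morozov, 1966).

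## 3 METHOD

### 3.1 The Correction–Relay Trade-off

Sinkhorn normalization adds an offset to each class score, so it can cancel a class bias. It also tries to move the sampling surplus of some classes to others. This surplus is a fraction of order $\sqrt{C/N}$ of the data.

The cheapest route for the surplus may pass through many classes, each of which accepts foreign samples and passes on some of its own. A relay of length $k$ multiplies the error by $k$. Long relays require large offsets, which take many iterations to build. Section 4 makes both effects precise.

### 3.2 Problem Setup and Overview

Let $N\ge C\ge2$, and let $(x_i,M_i^z,M_i^w,y_i)_{i\le N}$ be i.i.d., with $\|x_i\|_2\le1$ and $M_i^q\in\mathbb R^C$. In EXACT the two views $q\in\{z,w\}$ are logits and cosine similarities. Write

$$
p_c=\Pr(y_i=c)>0,\qquad \nu_c=\mathbb E[x_i\mid y_i=c],\qquad u_c=1/C,\qquad \delta=\sqrt{C/N}.
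$$

For one view and $b\in\mathbb R^C$, define

$$
P(b)_i=\operatorname{softmax}(M_i/\tau+b),\qquad r(b)=\frac1N\sum_iP(b)_i,\qquad \mathsf S(b)=b+\log\frac{u}{r(b)}. \tag{2}
$$

The map $\mathsf S$ performs a column normalization followed by a row normalization. Put $b^t=\mathsf S^t(0)$ and $r^t=r(b^t)$. The output after $T$ iterations is $P(b^T)$. Since the kernel is positive, these matrices converge to some $P(b^\infty)$ with $r(b^\infty)=u$ (Sinkhorn, 1967). We therefore allow $T=\infty$.

Given the outputs $P^z,P^w$, the prototypes and their error are

$$
\omega_{ic}=P^z_{ic}P^w_{ic},\qquad \pi_c=\frac{\sum_i\omega_{ic}x_i}{\sum_i\omega_{ic}},\qquad \mathcal E=\frac1C\sum_c\|\pi_c-\nu_c\|_2\le2. \tag{3}
$$

### 3.3 Noise-Level Stopping Criterion

We also study a variant that stops each view once its imbalance is comparable to sampling noise:

$$
\hat T=\min\{t\ge0:\mathrm{KL}(r^t\|u)\le4\eta\},\qquad \eta=\frac{2(C+\log N)}N. \tag{4}
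$$

This time is finite because $r^t\to u$.

## 4 RESULTS

### 4.1 Score Parameters

Write $\operatorname{osc}(v)=\max_cv_c-\min_cv_c$. For each view, choose any margin $\gamma>0$ and any bias correction $a\in\mathbb R^C$. The algorithm knows neither. Let $R\in[0,\infty]$ bound $\operatorname{osc}(M_i+a)$ almost surely, and set

$$
\ell=\frac\tau\gamma\,\mathbb E\log\Big(1+\sum_{c\ne y_i}e^{(\gamma+M_{ic}+a_c-M_{iy_i}-a_{y_i})/\tau}\Big), \tag{5}
$$

$$
A=\frac{\operatorname{osc}(a)}\gamma,\qquad s=\frac{T\tau}\gamma,\qquad \kappa=\min\Big\{C-1,\frac R\gamma\Big\}.
$$

The quantity $\ell$ is a normalized softmax-margin loss (Gimpel & Smith, 2010). Take $a=0$ and let $g_i=M_{iy_i}-\max_{c\ne y_i}M_{ic}$, so that $\mathcal L=\mathbb E(\gamma-g_i)_+$. The argument of the logarithm is at most $Ce^{(\gamma-g_i)_+/\tau}$. Hence

$$
\ell\le(\mathcal L+\tau\log C)/\gamma. \tag{6}
$$

If $g_i\ge2\gamma$ almost surely, then $\ell\le(\tau/\gamma)Ce^{-\gamma/\tau}$, so the temperature term is exponentially small.

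The constant $K$ and the constants in $\lesssim$, $\asymp$ and $O(\cdot)$ below are absolute. When $T=\infty$, we read $A^2/s=0$ and omit from each minimum the argument containing $s$.

### 4.2 Main Results

**Theorem 1 (Prototype error at every iteration count).** *Let $1\le T_q\le\infty$, and put*

$$
\bar D=\mathrm{KL}(p\|u)+\frac CN,\qquad \sigma_N=\frac1C\sum_c\Big[\frac1{\sqrt{Np_c}}+\frac1{Np_c}\Big].
$$

*For every choice of $(\gamma_q,a_q)$,*

$$
\mathbb E\mathcal E\le\sigma_N+K\sum_{q\in\{z,w\}}\Big[\ell_q+\frac{A_q^2}{s_q}+\bar D+\min\big\{s_q\bar D,\ \kappa_q\sqrt{\bar D}\big\}\Big]. \tag{7}
$$

For uniform classes and $a=0$, Eqs. (6) and (7) imply Eq. (1) without its residual term. They also give, whatever the score range,

$$
\mathbb E\mathcal E\le\sqrt{\frac CN}+O\Big(\sum_q\Big[\ell_q+\Big(1+\frac{T_q\tau_q}{\gamma_q}\Big)\frac CN\Big]\Big). \tag{8}
$$

For example, EXACT uses $T=20$ and enables prototypes at $N=\lceil CH_C\rceil$, where $H_C$ is the $C$-th harmonic number. If $g_i\ge4\tau\log C$ in both views, the error at that point is at most $H_C^{-1/2}+O(H_C^{-1})$.

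The freedom to choose $a$ also covers biased classifiers whose uncorrected hinge loss makes Eq. (1) vacuous.

To state sharpness, give both views the same $\tau,\gamma,R,T$. Let $\mathcal P(\ell,A)$ consist of the distributions with uniform labels, in any feature dimension, such that each view admits a correction $a$ with $\operatorname{osc}(a)\le A\gamma$, corrected range at most $R$, and loss (5) at most $\ell$. Put $W_T=\sup_{\mathcal P(\ell,A)}\mathbb E\mathcal E$.

**Theorem 2 (Worst-case error).** *Suppose $R\ge2\gamma$ is finite, $2Ce^{-\gamma/\tau}\le\ell\le1$, and either $A=0$ or $4\le A\le\kappa/2$. For all $1\le T\le\infty$,*

$$
W_T\asymp\min\Big\{1,\ \delta+\ell+\frac{A^2}s+\min\{s\delta^2,\kappa\delta\}\Big\}. \tag{9}
$$

*Moreover, every estimator that sees only features and scores has worst-case expected error $\gtrsim\delta+\ell$ on $\mathcal P(\ell,0)$.*

The condition on $\ell$ ensures that the class contains the classifiers with hard margin $2\gamma$ and range at most $R$. The sampling part of Eq. (9), before truncation at one, has three regimes:

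| Iterations | Sampling part of the error |
|---|---|
| $T\tau/\gamma\le\sqrt{N/C}$ | $\sqrt{C/N}$ |
| $\sqrt{N/C}\le T\tau/\gamma\le\kappa\sqrt{N/C}$ | $(T\tau/\gamma)\,C/N$ |
| $T\tau/\gamma\ge\kappa\sqrt{N/C}$ | $\kappa\sqrt{C/N}$ |

Suppose $A=0$, $\ell$ is negligible and $R/\gamma\ge C$. A small worst-case error $\epsilon$ then takes $\Theta(C^3/\epsilon^2)$ samples with converged balancing, and $\Theta(C/\epsilon^2)$ samples with a fixed number of iterations.

### 4.3 Analysis of the Stopping Criterion

**Theorem 3 (Adaptation to bias and margin).** *Suppose $p=u$ and both views are stopped by Eq. (4). For every $a_q$ and every $\gamma_q\ge\tau_q$,*

$$
\mathbb E\mathcal E\le\delta+K\sum_q\big(\ell_q+A_q\sqrt\eta+\eta\big). \tag{10}
$$

Since $\eta\lesssim\delta$, the rule is minimax optimal up to constants on the classes $\mathcal P(\ell,0)$ of Theorem 2.

If $\log N\le C$, it is also within a constant of $\inf_TW_T$ on every class in that theorem. Indeed, $\sqrt\eta\le2\delta$ in this case, while $A^2/s+\min\{s\delta^2,\kappa\delta\}\ge2A\delta$ for every $s$.

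### 4.4 Class Imbalance and the Scope of the Bounds

Theorem 1 holds for every positive class distribution. When $s\le1$, using the uniform marginal costs $O(\mathrm{KL}(p\|u))$, which is of second order in a small imbalance. Sharpness is claimed only for uniform labels and the parameter ranges of Theorem 2.

The finite-$T$ results start from the row softmax, as in Eq. (2). Arbitrary scalings are covered by Lemma 4, which improves the source bound term by term. All bounds concern class-averaged error, and we have not optimized $K$.

## 5 CONCLUSION

The worst-case error of Sinkhorn-weighted prototypes reflects a competition between bias correction and amplification of count noise. We identified both contributions up to constants. Stopping when the column imbalance reaches the sampling level corrects the bias and removes the dependence on the score range.

## TECHNICAL APPENDICES

The proofs are arranged in two parts.

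- **Appendix A: Upper Bounds**
  - A.1 Entropy Along the Iteration
  - A.2 Misassigned Mass
  - A.3 From Assignments to Prototypes
- **Appendix B: Lower Bounds**
  - B.1 Sampling Error and Score Loss
  - B.2 Amplification by Relays
  - B.3 Uncorrected Bias

## A UPPER BOUNDS

Sections A.1 and A.2 are deterministic and concern one view. Let $Y_{ic}=\mathbf 1\{y_i=c\}$, $N_c=\sum_iY_{ic}$, $\hat p_c=N_c/N$ and $D=\mathrm{KL}(\hat p\|u)$. Set

$$
\beta=\gamma/\tau,\qquad \alpha=a/\tau,\qquad B=\operatorname{osc}(\alpha)=A\beta,\qquad m_{ic}=M_{ic}/\tau+\alpha_c,
$$

$$
\Lambda=\beta\hat\ell=\frac1N\sum_i\log\Big(1+\sum_{c\ne y_i}e^{\beta+m_{ic}-m_{iy_i}}\Big),\qquad \operatorname{mis}(b)=\frac1N\sum_i\big(1-P(b)_{iy_i}\big).
$$

Thus $T=s\beta$ and $\mathbb E\hat\ell=\ell$.

We write $\mathrm{TV}$ for half the $\ell_1$ distance and $h(\mu,\mu')=\|\sqrt\mu-\sqrt{\mu'}\|_2$. We use the standard inequalities $2\mathrm{TV}^2\le\mathrm{KL}$, $h^2\le\mathrm{KL}$ and $h^2\le2\mathrm{TV}$.

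### A.1 Entropy Along the Iteration

For a row-stochastic matrix $Q$, put $F_Q(b)=N^{-1}\sum_i\mathrm{KL}(Q_i\|P(b)_i)$. The cross-entropy $F=F_Y$ is nonnegative and convex, has gradient $r(b)-\hat p$, and satisfies $F(\alpha)\le\Lambda$.

**Lemma 1 (One iteration).** *Let $r=r(b)$ and $r^+=r(\mathsf Sb)$.*

1. *$\operatorname{osc}(\mathsf Sb-\mathsf Sb')\le\operatorname{osc}(b-b')$ for all $b'$.*
2. *$\mathrm{KL}(r^+\|u)\le\mathrm{KL}(r\|u)$ and $h(r^+,u)\le h(r,u)$.*
3. *If $Q$ has column marginal $\mu=N^{-1}\sum_iQ_i$, then*

$$
F_Q(\mathsf Sb)+\mathrm{KL}(\mu\|r)+\mathrm{KL}(r^+\|u)\le F_Q(b)+\mathrm{KL}(\mu\|u). \tag{11}
$$

*Proof.* We have

$$
\mathsf S(b)_c=\log u_c-\log\frac1N\sum_i\frac{e^{M_{ic}/\tau}}{\sum_{c'}e^{M_{ic'}/\tau+b_{c'}}}.
$$

This map preserves the coordinatewise order and commutes with adding constants, which gives part 1.

Put $P=P(b)$, $\tilde P_{ic}=P_{ic}u_c/r_c$ and $\rho_i=\sum_c\tilde P_{ic}$. Then $P^+=P(\mathsf Sb)$ has entries $\tilde P_{ic}/\rho_i$. For any $f$-divergence, data processing gives

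$$
D_f(r^+\|u)\le D_f\big(\tfrac{P^+}N\big\|\tfrac{\tilde P}N\big)=D_f\big(\tfrac{\mathbf 1}N\big\|\tfrac\rho N\big)\le D_f\big(\tfrac PN\big\|\tfrac{\tilde P}N\big)=D_f(r\|u).
$$

This proves part 2. Part 3 follows from the same chain and the identity

$$
F_Q(\mathsf Sb)-F_Q(b)=\mathrm{KL}(\mu\|u)-\mathrm{KL}(\mu\|r)-\mathrm{KL}\big(\tfrac{\mathbf 1}N\big\|\tfrac\rho N\big).\qquad\square
$$

Let $\alpha^t=\mathsf S^t(\alpha)$ be the trajectory started at the correction. Lemma 1 with $Q=Y$ yields

$$
\operatorname{osc}(b^t-\alpha^t)\le B,\qquad F(\alpha^t)+\sum_{j<t}\mathrm{KL}(\hat p\|r(\alpha^j))\le\Lambda+tD. \tag{12}
$$

**Lemma 2 (Marginal error).** *For $1\le T<\infty$,*

$$
\mathrm{KL}(r^T\|u)\le\frac{2\Lambda}T+2D+\frac{3B^2}{T^2}=\frac{2\hat\ell}s+2D+\frac{3A^2}{s^2}. \tag{13}
$$

*Proof.* Put $\xi_t=F(b^t)-\Lambda-tD$ and $v_t=\mathrm{TV}(r^t,\hat p)$. By Eq. (12) and convexity,

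$$
\xi_t\le F(b^t)-F(\alpha^t)\le\langle r^t-\hat p,b^t-\alpha^t\rangle\le Bv_t.
$$

Eq. (11) gives $\xi_{t+1}\le\xi_t-2v_t^2$. If $\xi_t>0$, then $B$ and all earlier terms are positive, and $1/\xi_{j+1}-1/\xi_j\ge2/B^2$ for $j<t$. Hence $\xi_t\le B^2/(2t)$ for $t\ge1$.

For $T\ge2$, sum Eq. (11) from $t=\lfloor T/2\rfloor$ to $T-1$ and use Lemma 1(2):

$$
(T-t)\,\mathrm{KL}(r^T\|u)\le F(b^t)+(T-t)D\le\Lambda+TD+\frac{B^2}{2t}.
$$

Now use $T-t\ge T/2$ and $t(T-t)\ge2T^2/9$. For $T=1$, Eq. (11) gives

$$
\mathrm{KL}(r^1\|u)\le\Lambda+Bv_0-2v_0^2+D\le\Lambda+D+B^2/8.\qquad\square
$$

### A.2 Misassigned Mass

The next lemma says that wrong assignments require either score loss or differences between offsets.

**Lemma 3 (Margin inequality).** *Let $P=P(b)$ and $d=b-\alpha$. Suppose $\phi\in\mathbb R^C$ satisfies $\phi_c-\phi_{c'}\ge\min\{\beta,d_c-d_{c'}\}$ for all $c,c'$. For every set $G$ of classes,*

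$$
\frac1N\sum_i\sum_{c\in G}P_{ic}\big(\beta\mathbf 1\{c\ne y_i\}-\phi_c+\phi_{y_i}\big)\le\Lambda.
$$

*Proof.* Fix a row with label $y$ and drop its index. The bracket is at most $f_c$, where $f_y=0$ and $f_c=(\beta-d_c+d_y)_+$ for $c\ne y$. Since $f\ge0$, we may extend the sum to all classes. Jensen's inequality gives

$$
\sum_cP_cf_c\le\log\sum_cP_ce^{f_c}\le\log\Big(1+\sum_{c\ne y}P_ce^{\beta-d_c+d_y}\Big).
$$

Finally, $P_ce^{d_y-d_c}=P_ye^{m_c-m_y}\le e^{m_c-m_y}$. □

**Lemma 4 (Arbitrary scalings).** *For every $b$, $\operatorname{mis}(b)\le\hat\ell+\kappa\,\mathrm{TV}(r(b),\hat p)$.*

*Proof.* Write $P=P(b)$ and $r=r(b)$. Sort the coordinates of $b-\alpha$, and form $\phi$ by shrinking every consecutive gap larger than $\beta$ to $\beta$. (Sorted gaps are a familiar tool for bounding scaling factors; cf. Kalantari et al., 2008.) This vector satisfies the hypothesis of Lemma 3, and $\operatorname{osc}(\phi)\le(C-1)\beta$. Therefore

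$$
\beta\operatorname{mis}(b)\le\Lambda+\langle r-\hat p,\phi\rangle\le\Lambda+(C-1)\beta\,\mathrm{TV}(r,\hat p).
$$

For the range bound, we use the mass-moving comparison of Anonymous (2027). Let $Q$ be row-stochastic with marginal $\mu$. Remove a fraction $1-r_c/\mu_c$ of each column with $\mu_c>r_c$, and redistribute it within rows in proportion to $(r-\mu)_+$. This moves mass $N\,\mathrm{TV}(r,\mu)$ and produces a matrix $Q'$ with marginal $r$.

Since $\log P_{ic}-m_{ic}$ is a row term plus a column term, and $\log P\le0$,

$$
\Gamma(P):=\frac{\langle P,\log P-m\rangle}N=\frac{\langle Q',\log P-m\rangle}N\le-\frac{\langle Q,m\rangle}N+\frac R\tau\mathrm{TV}(r,\mu). \tag{14}
$$

Apply the Gibbs inequality $\langle P_i,f-\log P_i\rangle\le\log\sum_ce^{f_c}$ with $f_c=\beta\mathbf 1\{c\ne y_i\}+m_{ic}-m_{iy_i}$. It gives

$$
\beta\operatorname{mis}(b)\le\Lambda+\Gamma(P)+\langle Y,m\rangle/N.
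$$

Eq. (14) with $Q=Y$ finishes the proof. □

Substituting Lemma 4 into Eq. (44) of Anonymous (2027) preserves all numerical constants of the source bound. It replaces $R/\gamma$ by $\kappa$ and $(\mathcal L+\tau\log C)/\gamma$ by $\ell$.

To remove the range altogether, we must handle very large offsets, such as those of absent classes. We do so by discarding overfull columns before applying Lemma 3.

**Lemma 5 (Range-free estimate).** *Let $0\le T<\infty$ and $h=h(r^T,\hat p)$. Then*

$$
\operatorname{mis}(b^T)\le5\hat\ell+8sD+3Ah+(4+13s)h^2. \tag{15}
$$

*Proof.* Write $P=P(b^T)$, $r=r^T$ and $G=\{c:r_c\le4\hat p_c\}$. Outside $G$, we have $(\sqrt{r_c}-\sqrt{\hat p_c})^2\ge\max\{\hat p_c,r_c/4\}$. In particular, $r(G^c)\le4h^2$. Define

$$
o_c=\frac1N\sum_{i:y_i=c}\sum_{c'\notin G}P_{ic'},\qquad v_c=r_c\mathbf 1\{c\in G\}-\hat p_c+o_c.
$$

Then $0\le o_c\le\hat p_c$ and $\sum_co_c=r(G^c)$. It follows that $\sum_cv_c=0$ and $|v_c|\le4\hat p_c$. Sums involving $v$ may thus be restricted to the support of $\hat p$.

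On $G$, we have $(r_c-\hat p_c)^2/\hat p_c\le9(\sqrt{r_c}-\sqrt{\hat p_c})^2$. Hence

$$
V:=\sum_c\frac{v_c^2}{\hat p_c}\le2\cdot9h^2+2\sum_co_c\le26h^2.
$$

Lemma 3 with $\phi=b^T-\alpha$ gives

$$
\beta\big(\operatorname{mis}(b^T)-4h^2\big)\le\Lambda+\langle v,b^T-\alpha^T\rangle+\langle v,\alpha^T-\alpha\rangle. \tag{16}
$$

By Eq. (12) and $\sum_c v_c=0$, the first inner product is at most $B\|v\|_1/2\le B\sqrt V/2\le3Bh$.

For the second, observe that for $|\xi|\le1$,

$$
\sup_{t\in\mathbb R}\{\xi t-(e^{-t}-1+t)\}=(1-\xi)\log(1-\xi)+\xi\le\xi^2.
$$

Let $\mu$ be a positive probability vector. Take $\xi=\pm v_c/(4\hat p_c)$ and $t=\log(\hat p_c/\mu_c)$, multiply by $4\hat p_c$, and sum. This gives

$$
|\langle v,\log(\hat p/\mu)\rangle|\le4\,\mathrm{KL}(\hat p\|\mu)+V/4. \tag{17}
$$

On the support of $\hat p$,

$$
\alpha^T-\alpha=\sum_{t<T}\Big[\log\frac{\hat p}{r(\alpha^t)}-\log\frac{\hat p}u\Big].
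$$

Eqs. (12) and (17) now give $\langle v,\alpha^T-\alpha\rangle\le4\Lambda+8TD+13Th^2$. Substitute into Eq. (16) and divide by $\beta$. □

**Lemma 6 (Assignment error).** *For $1\le T\le\infty$,*

$$
\operatorname{mis}(b^T)\lesssim\hat\ell+A^2/s+D+\min\{sD,\kappa\sqrt D\}.
$$

*Proof.* For $T=\infty$, use Lemma 4 and Pinsker's inequality. Let $T$ be finite and put $L=\hat\ell+A^2/s$. We first show that $\operatorname{mis}(b^T)\lesssim L+(1+s)D$.

*Case $s\ge1$.* Lemma 2 gives $h^2\le2\mathrm{KL}(r^T\|u)+2D\lesssim L/s+D$. Insert this and $Ah\le A^2/s+sh^2$ into Eq. (15).

*Case $s<1$ and $A\ge1/2$.* Here $L\ge1/4$, so the claim is trivial.

*Case $s<1$ and $A<1/2$.* Lemma 3 with $b=0$ and $\phi=-\alpha$ gives $\operatorname{mis}(0)\le2\hat\ell$. Thus $h(r^0,\hat p)^2\le2\operatorname{mis}(0)\le4\hat\ell$. By Lemma 1(2),

$$
h\le h(r^0,u)+\sqrt D\le2\sqrt{\hat\ell}+2\sqrt D.
$$

Eq. (15) again gives the claim.

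It remains to treat $\kappa\sqrt D<sD$. In that case $\kappa^2/s\le\kappa\sqrt D$, so Lemmas 2 and 4 give

$$
\operatorname{mis}(b^T)\lesssim\hat\ell+\kappa\sqrt D+\kappa\sqrt{L/s}\le\hat\ell+\kappa\sqrt D+L+\kappa^2/s\lesssim L+\kappa\sqrt D.\qquad\square
$$

### A.3 From Assignments to Prototypes

Let $\bar x_c$ be the labeled sample mean of class $c$, with $\bar x_c=0$ if $N_c=0$. The definition of $\pi_c$ implies

$$
N_c(\bar x_c-\pi_c)=\sum_i(Y_{ic}-\omega_{ic})(x_i-\pi_c).
$$

As in Anonymous (2027), writing $t_q=1-P^q_{iy_i}$ gives

$$
\sum_c|Y_{ic}-\omega_{ic}|\le1-(1-t_z)(1-t_w)+t_zt_w=t_z+t_w.
$$

Consequently $\sum_c\hat p_c\|\pi_c-\bar x_c\|_2\le2(\operatorname{mis}_z+\operatorname{mis}_w)$.

Next, $D=C^{-1}\sum_c\psi(C\hat p_c)$, where $\psi(t)=t\log t-t+1$ is nonnegative and exceeds $1/7$ on $[0,1/2]$. So at most $7CD$ classes have $\hat p_c<1/(2C)$. Bounding $\|\pi_c-\bar x_c\|_2$ by 2 on these classes yields

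$$
\mathcal E\le\frac1C\sum_c\|\bar x_c-\nu_c\|_2+4(\operatorname{mis}_z+\operatorname{mis}_w)+14D. \tag{18}
$$

Given $N_c$, the expectation of $\|\bar x_c-\nu_c\|_2$ is at most

$$
\max\{N_c,1\}^{-1/2}\le(N_c+1)^{-1/2}+(N_c+1)^{-1}.
$$

Since $\mathbb E(N_c+1)^{-1}\le1/(Np_c)$, the first term of Eq. (18) has expectation at most $\sigma_N$. Also, $\mathrm{KL}\le\chi^2$ gives

$$
\mathbb ED=\mathrm{KL}(p\|u)+\mathbb E\,\mathrm{KL}(\hat p\|p)\le\mathrm{KL}(p\|u)+(C-1)/N. \tag{19}
$$

*Proof of Theorem 1.* Insert Lemma 6 into Eq. (18). The function $D\mapsto\min\{sD,\kappa\sqrt D\}$ is nondecreasing and concave, so Jensen's inequality and Eq. (19) give Eq. (7). □

*Proof of Theorem 3.* Agrawal (2020) proves that a multinomial sample satisfies

$$
\mathbb Ee^{t\,\mathrm{KL}(\hat p\|p)}\le(1-t/N)^{-(C-1)},\qquad 0\le t<N.
$$

Taking $t=N/2$ gives $\Pr(D>\eta)\le1/N$. This event contributes at most $2/N\le\eta$ to $\mathbb E\mathcal E$.

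Suppose $D\le\eta$. Then $h(r^{\hat T},\hat p)^2\le10\eta$. If $t=\hat T-1\ge1$, the stopping test failed at $t$, so Lemma 2 gives $2\eta<2\Lambda/t+3B^2/t^2$. One of the two summands exceeds $\eta$, and hence $t\eta\le2\Lambda+2B\sqrt\eta$. Since $\beta\ge1$, in all cases

$$
(\hat T/\beta)\,\eta\le\eta+2\hat\ell+2A\sqrt\eta.
$$

Lemma 5 is deterministic, so it applies at $\hat T$ and gives $\operatorname{mis}(b^{\hat T})\lesssim\hat\ell+A\sqrt\eta+\eta$. Conclude with Eq. (18). □

## B LOWER BOUNDS

This appendix proves Theorem 2. Its upper bound follows from Theorem 1 and $\mathcal E\le2$. For the lower bound, it suffices to treat each summand of Eq. (9), truncated at one.

All constructions use $M^z=M^w$, and $\mathbf e_c$ denotes a standard basis vector. The hypotheses imply $\beta>1$, and scores with hard margin $2\gamma$ have loss at most $Ce^{-\beta}\le\ell/2$. Sections B.1 and B.2 work in $\mathcal P(\ell,0)\subseteq\mathcal P(\ell,A)$.

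### B.1 Sampling Error and Score Loss

These two standard testing arguments apply to every label-free estimator.

**Sampling error.** Give score $0$ to the true class and $-2\gamma$ to the others. Let $x\in\{-1,1\}$ have conditional mean $\sigma_c\delta/4$ in class $c$, where $\sigma\in\{-1,1\}^C$. Two sign vectors that differ in one coordinate give sample laws with relative entropy

$$
\frac NC\cdot\frac\delta4\log\frac{1+\delta/4}{1-\delta/4}\le\frac16.
$$

Their total variation distance is below $1/2$, so the average of the two risks in that coordinate is at least $\delta/8$. Averaging over $\sigma$ and $c$ gives worst-case error at least $\delta/8$.

**Score loss.** Draw $y'$ uniformly and set $x=\mathbf e_{y'}$. Independently mark the sample with probability $\theta=\ell/4$. Give score $0$ to $y'$ and, if the sample is marked, also to $y'+1$ modulo $C$. All other scores are $-2\gamma$.

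In one model, $y=y'$ always. In a second model, $y=y'+1$ on marked samples and $y=y'$ otherwise. Both have uniform labels and loss at most

$$
\ell/2+\theta\beta^{-1}\log(1+e^\beta)\le\ell.
$$

The observations have the same law in both models, while each class mean differs by $\sqrt2\,\theta$. One model therefore has expected error at least $\theta/\sqrt2$.

### B.2 Amplification by Relays

Put $k_*=\min\{s\delta,\kappa,1/\delta\}$. We show that $W_T\gtrsim k_*\delta$.

Fix a sufficiently small absolute constant $\epsilon>0$ and let $k=\lfloor\epsilon^2k_*\rfloor$. The $O(\cdot)$ constants in this section do not depend on $\epsilon$. If $k\le1$ or $k\delta\le\ell$, Section B.1 suffices. Assume $k\ge2$ and $k\delta>\ell$. Then

$$
C\ge k/\epsilon^2,\qquad k\delta\le\epsilon^2,\qquad Ce^{-2\beta}\le\beta k\delta. \tag{20}
$$

**Construction.** Form $J=\lfloor\epsilon C/k\rfloor\ge\epsilon C/(2k)$ disjoint chains of $k$ classes each. The $j$-th classes of the chains make up layer $j$. Let $\mathcal O$ be the set of remaining classes.

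Labels are uniform and $x=\mathbf e_y$. A sample from a chain is independently declared *mobile* with probability $4\delta C/J\le8\epsilon$. Each sample has score $0$ at its label. The following *cheap* entries have score $-2\gamma$:

- all classes of layer 1, for a sample from $\mathcal O$;
- the next class of its chain, for a mobile sample in layer $j<k$;
- all classes of $\mathcal O$, for a mobile sample in layer $k$.

The remaining entries are *expensive* and have score $-R$. The hard margin is at least $2\gamma$, so this distribution lies in $\mathcal P(\ell,0)$.

**A typical sample.** Define $\mu_c=\hat p(\mathcal O)/|\mathcal O|$ on $\mathcal O$ and $\mu_c=\hat p_c$ elsewhere. For small $\epsilon$, each of the following events has probability at least $0.9$.

1. *$\mathrm{KL}(\mu\|u)\le10\epsilon\delta^2$.* This is the empirical divergence after merging $\mathcal O$ into one cell. By the argument for Eq. (19), its mean is at most $kJ/N\le\epsilon\delta^2$. Apply Markov's inequality.

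2. *$\delta/5\le\mathrm{TV}(\hat p,u)\le3\delta/4$.* Each count has variance $\sigma^2=\delta^{-2}(1-1/C)\ge1$ and fourth central moment at most $4\sigma^4$. By Hölder's inequality, its mean absolute deviation lies in $[\sigma/2,\sigma]$. So the mean of $\mathrm{TV}(\hat p,u)$ lies in $[\frac\delta4\sqrt{1-1/C},\frac\delta2]$. By Efron–Stein, its variance is at most $1/N=\delta^2/C$. Apply Chebyshev's inequality.

3. *At least half of the chains have at least $2\delta N/J$ mobile samples in every class.* Each mobile count is binomial with mean $4\delta N/J\ge4k/\epsilon$, because $\delta N\ge C$. It falls below half its mean with probability at most $\epsilon/k$. A chain therefore fails with probability at most $\epsilon$. Apply Markov's inequality.

4. *There are at most $40k\delta N$ mobile samples.* Their expected number is $4k\delta N$.

Work on the intersection of these events, which has probability at least $0.6$. Events 1 and 2 imply that $\Delta:=\mathrm{TV}(\hat p,\mu)\in[\delta/6,\delta]$.

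**The output is nearly balanced.** Starting from $Y$, send the surplus $N\Delta$ of the classes in $\mathcal O$ to the first classes of the chains in event 3, in equal parts. Each chain receives at most $2\delta N/J$. Pass this amount along the chain using mobile rows, and return it to the deficit classes of $\mathcal O$.

The resulting fractional assignment $Q$ has marginal $\mu$ and uses no expensive entry. With $m=M/\tau$,

$$
-\langle Q,m\rangle/N=2\beta(k+1)\Delta\le3\beta k\delta.
$$

Each row satisfies $\log\sum_ce^{m_{ic}}\le Ce^{-2\beta}$, so Eq. (20) gives $F_Q(0)\le4\beta k\delta$.

Write $P=P(b^T)$ and $r=r^T$. Summing Eq. (11) and using Lemma 1(2),

$$
\mathrm{KL}(r\|u)\le4k\delta/s+10\epsilon\delta^2\le(4\epsilon^2+10\epsilon)\delta^2.
$$

This also holds for $T=\infty$. Thus both $\mathrm{TV}(r,u)$ and $\zeta:=\mathrm{TV}(r,\mu)$ are $O(\sqrt\epsilon\,\delta)$.

**Expensive entries carry little mass.** From now on, masses are measured in $P/N$. Let $X$ be the mass of the expensive entries. Raise their scores to $-R/2\le-2\gamma$ and apply the Gibbs inequality to each row:

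$$
\frac R{2\tau}X-\Gamma(P)\le Ce^{-2\beta}.
$$

Eq. (14) gives $\Gamma(P)\le3\beta k\delta+(R/\tau)\zeta$. Since $k\le\epsilon^2R/\gamma$,

$$
X\le8k\delta\gamma/R+2\zeta=O(\sqrt\epsilon\,\delta).
$$

**The surplus crosses every layer.** Rows from $\mathcal O$ place mass at least $\sum_{c\in\mathcal O}(\hat p_c-r_c)_+\ge\Delta-\zeta$ off their labels. At least $\Delta-\zeta-X$ of it enters layer 1.

For $j<k$, let $U_j$ be the union of the first $j$ layers. Since $\hat p(U_j)=\mu(U_j)$, the masses entering and leaving $U_j$ differ by at most $\zeta$. The only cheap exits from $U_j$ lead from layer $j$ to layer $j+1$. These entries therefore carry mass at least

$$
\Delta-2\zeta-2X\ge\delta/7.
$$

Columns with $r_c>2/C$ have total mass at most $2\mathrm{TV}(r,u)$. Let $I$ be the set of cheap entries between consecutive layers whose columns satisfy $r_c\le2/C$. Its mass is at least

$$
(k-1)\delta/7-2\mathrm{TV}(r,u)\ge k\delta/16.
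$$

Each mobile row contributes at most one entry to $I$, so $|I|\le40k\delta N$.

**The prototypes are contaminated.** Since $\omega_{ic}=P_{ic}^2$ and $\nu_c=\mathbf e_c$,

$$
\|\pi_c-\nu_c\|_2\ge\frac{\sum_{i:y_i\ne c}P_{ic}^2}{\sum_iP_{ic}^2}\ge\frac{\sum_{i:y_i\ne c}P_{ic}^2}{Nr_c}.
$$

By Cauchy–Schwarz,

$$
\mathcal E\ge\frac1{2N}\sum_{(i,c)\in I}P_{ic}^2\ge\frac{(Nk\delta/16)^2}{2N\cdot40k\delta N}\gtrsim k\delta.
$$

This holds with probability at least $0.6$, and $k\ge\epsilon^2k_*/2$. Together with Section B.1, we obtain

$$
W_T\gtrsim\varrho:=\min\big\{1,\ \delta+\ell+\min\{s\delta^2,\kappa\delta\}\big\}. \tag{21}
$$

This example can be realized by a linear head. Rescale $M,\tau,\gamma,R$ by a common factor so that $\|M_i\|_2\le1/2$. Use the feature $(M_i,\mathbf e_{y_i}/2,t_i)$, with $t_i$ chosen to give unit norm, and take the first $C$ basis vectors as classifier weights. Logits and cosine similarities then both equal $M_i$, and the middle block retains half of the error.

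### B.3 Uncorrected Bias

It remains to prove $W_T\gtrsim\min\{1,A^2/s\}$ for $4\le A\le\kappa/2$ and finite $T$. We construct scores that also fit a wrong, nearly balanced labeling. Theorem 1 then shows that the prototypes follow the wrong labeling.

**Construction.** Let $k=1+\lfloor A/4\rfloor$, so that $2\le k\le C$ and $k\ge A/4$. Arrange at least half of the classes into disjoint chains of length $k$. For a new small absolute constant $\epsilon$, put

$$
\theta=\epsilon\min\{1,A^2/s\},\qquad \theta_j=\theta\,\frac{\min\{j,k-j\}}k\quad(0\le j\le k).
$$

Draw $y$ uniformly and set $x=\mathbf e_y$. If $y$ has position $j$ in a chain, let $y'$ be its successor with probability $\theta_j$. In all other cases let $y'=y$.

Set $a_c=-4\gamma(j-1)$ at position $j$, and $a_c=0$ outside the chains. Define $M+a$ to be $0$ at $y$, $-2\gamma$ at $y'$ if $y'\ne y$, and $-R$ elsewhere. Since $\operatorname{osc}(a)\le A\gamma$, this distribution lies in $\mathcal P(\ell,A)$.

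**The wrong labeling.** The uncorrected scores satisfy $M_y\ge0$, and $M_{y'}=M_y+2\gamma$ when $y'\ne y$. All other scores are at most $-R+A\gamma\le-4\gamma$. So $M$ has hard margin $2\gamma$ for $y'$, and its range is at most $2R$.

The law $p'$ of $y'$ satisfies $Cp'_c=1-\theta_j+\theta_{j-1}$ at position $j$. Hence

$$
|Cp'_c-1|\le\theta/k\le1/2,\qquad \mathrm{KL}(p'\|u)\le\theta^2/k^2.
$$

Let $\nu'_c=\mathbb E[x\mid y'=c]$. At position $j$, we have $\|\nu'_c-\nu_c\|_2\ge\theta_{j-1}/2$. Since $\sum_{j}\min\{j,k-j\}=\lfloor k^2/4\rfloor\ge2k^2/9$,

$$
\frac1C\sum_c\|\nu'_c-\nu_c\|_2\ge\frac\theta{18}.
$$

**Applying the upper bound.** Use Theorem 1 with labels $y'$ and zero correction. The function $t\mapsto\min\{st,2\kappa\sqrt t\}$ is subadditive, and the error is at most 2. For an absolute constant $K'$ independent of $\epsilon$, we get

$$
\mathbb E\,\frac1C\sum_c\|\pi_c-\nu'_c\|_2\le K'\Big(\varrho+(1+s)\frac{\theta^2}{k^2}\Big)\le K'(\varrho+17\epsilon\theta).
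$$

Choose $\epsilon$ so that $17K'\epsilon\le1/36$. The triangle inequality gives $W_T\ge\theta/36-K'\varrho$. By Eq. (21), $\varrho\lesssim W_T$, and therefore $W_T\gtrsim\theta$. This completes the proof of Theorem 2. □
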